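# Minimax Rates for Global Curve Synchronization with Spline Warping

Claude

*Autonomous unpublished manuscript*

## Summary

Curve synchronization usually fixes the common time scale by making the estimated warping functions average to the identity. With $n$ curves, this causes an error of order $n^{-1/2}$. We determine when this error can be avoided. The warping functions are splines of fixed degree with fixed knots and have the identity as their expectation. The mean function is smooth and uniformly non-flat, and amplitude variation, independent of the warping, has a known size $\delta$. Let $\rho=\delta+m^{-1/2}$, where $m$ is the number of noisy measurements per curve. The minimax rate in probability for an individual warping function is $\rho+n^{-1}$ for linear and quadratic splines, and $\rho+n^{-1/2}$ for degree four and above. For cubic splines it is $\rho+n^{-1}+\min\{n^{-1/2},(\rho/n)^{1/6}\}$. The upper and lower bounds agree up to constants for all $n$, $m$ and $0\le\delta\le1$.

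*Some key words:* Average identity; Curve registration; Functional data analysis; Lower bound; Spline; Time warping.

## 1. Introduction

Samples of trajectories often show a common pattern that unfolds at a different pace in each subject. Comparing two trajectories reveals their relative timing, but not the time scale on which the pattern is defined. That scale is usually identified by requiring the random warping function to have the identity as its expectation. It is then estimated by imposing the same requirement on the sample.

Tang & Müller (2008) developed this idea for linear spline warping, estimating each global warping function from an average of pairwise ones. For $m$ measurements per curve, amplitude variation of size $\delta$ and a negligible penalty, their stated error is of order $\delta+m^{-1/5}$. This bound contains no term in the number of curves $n$. However, even with exact pairwise warping functions, the averaging leaves an error of order $n^{-1/2}$, which we call the centring error.

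Averaging of this kind also underlies the methods of Dupuy et al. (2011), Chakraborty & Panaretos (2021), Chen & Müller (2022) and Carroll & Müller (2023). The closest work on optimality concerns parametric deformations. Bigot & Charlier (2011) proved lower bounds that do not involve $n$ and are of order $m^{-1/2}$ in the absence of amplitude variation. Their upper bound for random shifts contains the centring error. Bigot & Gendre (2013) attained the rate $m^{-1/2}$ for shifts centred at their sample mean, when $n$ grows slowly. These results leave open whether the centring error is necessary.

Here we show that the answer depends on the degree of the spline. For linear and quadratic splines the centring error can be reduced to order $n^{-1}$, and no further. The gain is possible because these splines are not closed under composition, so that the variation of the warping functions has spline form only on suitable time scales. From degree four onwards the order $n^{-1/2}$ is unavoidable in the worst case. Cubic splines have an intermediate rate, determined by how closely two distinct parametric cubic curves can touch. The high accuracy that free parametrization gives to cubic curves is familiar from geometric interpolation (de Boor et al., 1987; Mørken & Scherer, 1997).

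## 2. Models and methods

### 2.1. Randomly warped curves

We use the observation model of Tang & Müller (2008) on $[0,1]$,
$$
y_{ij}=X_i\{h_i^{-1}(j/m)\}+\epsilon_{ij},\qquad X_i=\mu+\delta Z_i\qquad(i=1,\dots,n;\ j=1,\dots,m),\tag{1}
$$
where $0\le\delta\le1$. The target is the warping function $h_k$ for a given index $k$. Throughout, $\mathrm{id}$ is the identity map and $\rho=\delta+m^{-1/2}$.

### 2.2. Spline warping functions

Fix integers $d,p\ge1$ and a constant $L\ge320$; the numerical value only ensures that the model contains our examples. Let $V$ be the space of $C^{d-1}$ splines of degree at most $d$, with knots $j/(p+1)$ for $j=1,\dots,p$, that vanish at 0 and 1. Put
$$\mathcal W=\{h\in\mathrm{id}+V:\ L^{-1}\le h'\le L\}.$$

*Assumption 1.* The $h_i$ are independent and identically distributed in $\mathcal W$, with $E(h_i)=\mathrm{id}$.

*Assumption 2.* The $Z_i$ are independent copies of a centred $C^2$ process with $E\{Z^{(l)}(t)^2\}\le L$ for $l=0,1,2$ and all $t$. The errors are independent and identically distributed, with mean zero and variance at most $L$. The families $(h_i)$, $(Z_i)$ and $(\epsilon_{ij})$ are mutually independent.

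*Assumption 3.* The function $\mu$ belongs to the class $\mathcal M$ of $C^2$ functions with $\|\mu^{(l)}\|_\infty\le L$ for $l=0,1,2$ and $\int_I\mu'^2\ge|I|^L/L$ for every interval $I\subseteq[0,1]$.

Assumption 3 is a uniform version of the usual exclusion of flat stretches, and it permits peaks and other stationary points. Our upper bound uses only two consequences: the $C^1$ closure $\bar{\mathcal M}$ is compact, and none of its members is constant on an interval.

Tang & Müller take $d=1$ and also suppose that the pairwise functions $g_{ik}=h_i\circ h_k^{-1}$ lie in $\mathrm{id}+V$. We do not impose this condition. It would imply that $h_k^{-1}=E(g_{ik}\mid h_k)\in\mathrm{id}+V$ for $i\ne k$. Every kink of $h_k$ would then be mapped to a knot, which leaves only finitely many possible warping functions.

For $0<\alpha\le1/4$, define the minimax error $\mathcal R_\alpha$ as the infimum of those $x$ for which some estimator satisfies
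$$\mathrm{pr}(\|\hat h_k-h_k\|_\infty>x)\le\alpha$$
under every specification obeying Assumptions 1–3. The estimator may depend on $d,p,L,\delta$ and $\alpha$. Constants, including those implied by $O(\cdot)$ and $\asymp$, depend only on $d,p,L$ and $\alpha$.

### 2.3. Sample and population time scales

Let $\bar h=n^{-1}\sum_ih_i$. Inverting the average of the exact $g_{ik}$ over $i$ gives
$$G_k=h_k\circ\bar h^{-1}.$$
Since $\|G_k-h_k\|_\infty\asymp\|\bar h-\mathrm{id}\|_\infty$, the error of $G_k$ has exact order $n^{-1/2}$ for every fixed nondegenerate law of $h_k$. To do better, we estimate $\bar h$ from two facts:

- Every function $G_i-\mathrm{id}=(h_i-\bar h)\circ\bar h^{-1}$ lies in the space $V\circ\bar h^{-1}$.
- Up to an error of order $n^{-1}$, the function $\mathrm{id}-\bar h^{-1}$ is a small linear combination of the $G_i-\mathrm{id}$; see Lemma A4.

Let $J$ be the union of the closed middle thirds of the $p+1$ knot intervals. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the Sobolev space $\mathcal H=H^8(J)$, which embeds in $C^7(J)$. On $V$ this norm is equivalent to any other. We also use $\|\cdot\|$ for operator norms, and $|\cdot|$ for Euclidean norms.

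For $a\in\mathrm{id}+V$ near the identity, $a^{-1}(J)$ avoids the knots. The maps $a\mapsto a^{-1}$ and $(w,a)\mapsto w\circ a^{-1}$, for $w\in V$, are therefore smooth into $\mathcal H$. The first has derivative $v\mapsto-v$ at the identity. Hence, near the identity,
$$
\|a^{-1}-\tilde a^{-1}\|\asymp\|a-\tilde a\|,\qquad\|w\circ a^{-1}\|\asymp\|w\|.\tag{2}
$$
Let $Q_a$ be the projection onto the orthogonal complement of $V\circ a^{-1}$ in $\mathcal H$.

### 2.4. Estimation

Suppose that $n\ge n_0$ and $n\rho^2\le c_1$, for a large constant $n_0$ and a small constant $c_1$. Other cases are reduced to this one in the proof of Theorem 1. Put
$$\nu=\rho+n^{-5},\qquad r=\nu+n^{-1}.$$
Let $\hat Y_i$ equal $y_{ij}$ on $((j-1)/m,j/m]$, and let $\|F\|_-$ be the $L^2[0,1]$ norm of $t\mapsto\int_0^tF$. Let $U\subset\mathcal H$ consist of the functions that are polynomials of degree at most $d^{12}$ on each component of $J$. Lemma A2 provides a finite set $\Psi$ of weight functions and a radius $\eta_1$.

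*Step 1.* Choose $(\tilde\mu,\tilde h_1,\dots,\tilde h_n)\in\bar{\mathcal M}\times\mathcal W^n$ to minimize
$$
\max_i\|\hat Y_i-\tilde\mu\circ\tilde h_i^{-1}\|_-+\Big\|n^{-1}\sum_i\tilde h_i-\mathrm{id}\Big\|.\tag{3}
$$
Let $\psi\in\Psi$ be nearest to $\tilde\mu'$ in $L^1(J)$.

*Step 2.* Define $S(F,G)\in U$ by $\langle S(F,G),u\rangle=\int_J(F\circ G)\psi u$ for all $u\in U$. Find $\hat G_1,\dots,\hat G_n\in U$ such that
$$
S(\hat Y_1,\hat G_1)=\dots=S(\hat Y_n,\hat G_n),\qquad n^{-1}\sum_i\hat G_i=\mathrm{id},\qquad\max_i\|\hat G_i-\tilde h_i\|\le2\eta_1.\tag{4}
$$

*Step 3.* Define $\hat D:\mathbb R^n\to\mathcal H$ by $\hat Db=n^{-1}\sum_ib_i(\hat G_i-\mathrm{id})$. Obtain $T$ from $\hat D$ by deleting the singular values smaller than $r$. For a large constant $K$, choose $\hat a$ to be any $a\in\mathrm{id}+V$ satisfying
$$
\|a-\mathrm{id}\|\le Kn^{-1/2},\qquad\|Q_aT\|\le K\nu r,\qquad\min_{|b|\le K}\|\mathrm{id}-a^{-1}-Tb\|\le Kr.\tag{5}
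$$

*Step 4.* Let $\hat h_k$ minimize $\|h\circ\hat a^{-1}-\hat G_k\|$ over $h\in\mathcal W$.

Choices are made measurably, and the identity is returned if a step has no solution. Steps 1 and 2 estimate the sample-centred functions $G_i$. Step 3 then looks for a time scale on which their leading principal components are splines.

**Theorem 1.** *Under Assumptions 1–3, with $d,p,L$ and $\alpha$ fixed, it holds uniformly over $n,m\ge1$ and $0\le\delta\le1$ that*
$$
\mathcal R_\alpha\asymp
\begin{cases}
\rho+n^{-1},&d=1,2,\\
\rho+n^{-1}+\min\{n^{-1/2},(\rho/n)^{1/6}\},&d=3,\\
\rho+n^{-1/2},&d\ge4.
\end{cases}
$$

For cubic splines with $\delta=0$, the rate is $n^{-1/2}$ when $n\le m\le n^4$. It is $n^{-1/6}m^{-1/12}$ when $n^4\le m\le n^{10}$, and $n^{-1}$ for larger $m$.

Tang & Müller suggest saving computation by synchronizing each curve with only a subset of the others. Theorem 1 shows how many curves any method needs.

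**Corollary 1.** *In the setting of Theorem 1, let $\rho\to0$. For $d\le2$, one has $\mathcal R_\alpha=O(\rho)$ if and only if $n^{-1}=O(\rho)$. For $d\ge3$, this holds if and only if $n^{-1}=O(\rho^2)$.*

Without amplitude variation, the best possible accuracy therefore requires about $m^{1/2}$ curves for linear or quadratic splines, and about $m$ curves for higher degrees.

The estimator serves to establish attainability. It relies on the spline model being exact, and we make no claim about its numerical performance or about growing $p$. For $d=1$, the lower bounds of orders $\delta$ and $n^{-1}$ use a mean function that is stationary at a knot. They need not hold in smaller classes that exclude such functions.

## 3. Examples

The lower bounds for $d\ge3$ rest on two time scales that support almost the same variation. Let $w_1(t)=t^2-t$. For small $\tau>0$ we construct polynomials $a_\pm\in\mathrm{id}+V$ and $w_\pm\in V$ with
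$$
a_\pm=\mathrm{id}\pm\tau w_1+O(\tau^2),\qquad w_\pm=w_1+O(\tau),\tag{6}
$$
for which $\omega=\|w_+\circ a_+^{-1}-w_-\circ a_-^{-1}\|_{C^2[0,1]}$ is small.

### 3.1. Degree four and above

Take $a_\pm=\mathrm{id}\pm\tau w_1$ and $w_\pm=w_1\circ a_\pm$. These have degree at most four, and $\omega=0$.

### 3.2. Cubic splines

Consider the parametric curve
$$
z=x+ex^2+\lambda x^3,\qquad y=x^2+2ex^3.\tag{7}
$$
By Lagrange inversion, the coefficient of $z^j$ in $x^l$ is $l/j$ times the coefficient of $x^{j-l}$ in $(1+ex+\lambda x^2)^{-j}$. Near the origin, (7) is therefore the graph $y=z^2+\sum_{j\ge4}\Gamma_jz^j$, where
$$
\begin{aligned}
\Gamma_4&=-e^2-2\lambda,\\
\Gamma_5&=4e^3+6e\lambda=e^3-3\Gamma_4e,\\
\Gamma_7&=48e^5+24e^3\lambda-48e\lambda^2=24e^5-36\Gamma_4e^3-12\Gamma_4^2e.
\end{aligned}\tag{8}
$$

Choose $\lambda=-2e^2/3$, so that $\Gamma_5=0$. The graph is then $\Theta_e(z)=e^{-2}\Theta_1(ez)$, where $\Theta_1$ is analytic near zero and has odd part $O(z^7)$. Hence $\|\Theta_\tau-\Theta_{-\tau}\|_{C^2[0,1]}=O(\tau^5)$.

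For $e=\pm\tau$, let $x_e=1-e+O(e^2)$ solve $z(x_e)=1$, and put
$$a_\pm(t)=z(x_et),\qquad w_\pm(t)=y(x_et)-\Theta_e(1)a_\pm(t).$$
These cubics satisfy the endpoint conditions and (6). Since $w_\pm\circ a_\pm^{-1}=\Theta_e-\Theta_e(1)\,\mathrm{id}$, we have $\omega=O(\tau^5)$. Lemma A5 gives the matching obstruction to closer contact.

## Appendix

### Auxiliary results and proofs

Below, $C$ and $c$ denote positive constants whose values may change.

**Lemma A1.** *For each $\eta>0$ there is an $\eta'>0$, independent of $n$, with the following property. If (3) is at most $\eta'$ at the true parameters, then $\|\tilde\mu'-\mu'\|_\infty+\max_i\|\tilde h_i-h_i\|\le\eta$.*

*Proof.* First suppose that $\mu\circ\phi=\mu$, where $\mu\in\bar{\mathcal M}$ and $\phi$ is an increasing homeomorphism of $[0,1]$. On a maximal interval without fixed points of $\phi$, all forward orbits converge to the same endpoint. This would make $\mu$ constant there, so $\phi=\mathrm{id}$.

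Now take a sequence of counterexamples with $\eta'\to0$, and put $\phi_i=h_i^{-1}\circ\tilde h_i$. The functions $\mu\circ h_i^{-1}-\tilde\mu\circ\tilde h_i^{-1}$ are uniformly Lipschitz and have $\|\cdot\|_-$ norm at most $2\eta'$. Thus $\max_i\|\mu\circ\phi_i-\tilde\mu\|_\infty\to0$.

Along a subsequence, $\mu\to\mu_*$ and $\tilde\mu\to\tilde\mu_*$ in $C^1$. The $\phi_i$ are uniformly bi-Lipschitz, and each of their limit points, with $i$ varying arbitrarily, solves $\mu_*\circ\phi=\tilde\mu_*$. By the first paragraph the solution $\phi$ is unique. Hence $\max_i\|\tilde h_i-h_i\circ\phi\|_\infty\to0$. Averaging over $i$ gives $\phi=\mathrm{id}$, and so $\mu_*=\tilde\mu_*$. This is a contradiction. ∎

**Lemma A2.** *There are constants $\eta_0,\eta_1,c_0>0$ and a finite set $\Psi$ of smooth functions, compactly supported in the interior of $J$, such that:*

(a) *for every $\mu\in\bar{\mathcal M}$, some $\psi\in\Psi$ is within $\eta_0$ of $\mu'$ in $L^1(J)$;*

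(b) *for $\psi\in\Psi$ and $G\in U$ within $3\eta_1$ of $\mathcal W$, the function $S(F,G)$ and its first two derivatives in $G$ are bounded by $C\|F\|_-$;*

(c) *if $\mu\in\bar{\mathcal M}$, $h\in\mathcal W$, $\psi\in\Psi$, $\int_J|\psi-\mu'|\le2\eta_0$, $\|G-h\|\le3\eta_1$ and $\|F-\mu\circ h^{-1}\|_-\le\eta_1$, then*
$$\langle\partial_GS(F,G)u,u\rangle\ge c_0\|u\|^2\qquad(u\in U).$$

*Proof.* By compactness, $\int_J\mu'^2u^2\ge c\|u\|^2$ on $\bar{\mathcal M}\times U$. Choose $\eta_0$ and $c_0$ so that $\int_J|\psi-\mu'|\le2\eta_0$ implies
$$\int_J\psi\mu'u^2/h'\ge2c_0\|u\|^2\qquad(h\in\mathcal W,\ u\in U).$$
Compactness also gives a finite $\Psi$ satisfying (a).

For small $\eta_1$, each $G$ in (b) maps $J$ into a fixed compact subset of $(0,1)$, with derivative bounded away from zero. A change of variables on each component of $J$ gives $\langle S(F,G),u\rangle=\int_0^1F\,k_{G,u}$. Here $k_{G,u}$ is the sum over components of $(\psi u/G')\circ G^{-1}$, extended by zero. This kernel is jointly smooth in $G$ and its argument, and vanishes near 0 and 1. Integration by parts proves (b).

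At $F=\mu\circ h^{-1}$ and $G=h$, the quadratic form in (c) equals $\int_J\psi\mu'u^2/h'$. Part (c) follows from (b) on reducing $\eta_1$. ∎

Define $Db=n^{-1}\sum_ib_i(G_i-\mathrm{id})$, and let $P$ be the orthogonal projection of $\mathbb R^n$ onto $(\ker D)^\perp$. Then $Q_{\bar h}D=0$. The projection $P$ depends only on the $h_i$ and has rank at most $q=\dim V$.

**Lemma A3.** *For suitable $n_0$ and $c_1$, the following holds with probability at least $1-\alpha/2$. System (4) has a unique solution, $\|\bar h-\mathrm{id}\|\le Cn^{-1/2}$, $\|\hat G_k-G_k\|\le C\nu$, and $\hat D=D+N+R$ with*
$$
\|N\|\le C\nu n^{-1/2},\qquad\|NP\|\le C\nu/n,\qquad\|R\|\le C\nu r.\tag{A1}
$$

*Proof.* Write $F_i=\mu\circ h_i^{-1}$ and $\hat Y_i-F_i=E_i=E_i^0+E_i^1$, where $E_i^1$ is the conditional mean given $h_i$. Assumptions 2 and 3 give $\|E_i^1\|_\infty\le C/m$ and $E(\|E_i\|_-^2\mid h_i)\le C\nu^2$. By Markov's inequality, with probability at least $1-\alpha/4$,
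$$
\|\bar h-\mathrm{id}\|\le Cn^{-1/2},\qquad\sum_i\|E_i\|_-^2\le Cn\nu^2,\qquad\|E_k\|_-\le C\nu.\tag{A2}
$$
The choice of $n_0$ and $c_1$ makes these bounds as small as required. Lemma A1 then gives $\max_i\|\tilde h_i-h_i\|\le\eta_1$ and $\int_J|\psi-\mu'|\le2\eta_0$, so Lemma A2(c) applies.

*Polynomial approximation.* On a component of $J$, let $\bar v$ be the polynomial representing $\bar h-\mathrm{id}$. The map $\chi\mapsto\mathrm{id}-\bar v\circ\chi$ is a contraction, with constant $O(n^{-1/2})$, on the analytic functions bounded by 3 on the complex disc of radius 2. Its fixed point represents $\bar h^{-1}$. The eleventh iterate $\chi$ starting from $\mathrm{id}$ has degree at most $d^{11}$ and error $O(n^{-6})$.

Set $G_i^\circ=(h_i-\bar h)\circ\chi+\mathrm{id}$ on each component. Then $G_i^\circ\in U$, these functions average to $\mathrm{id}$, and Cauchy's estimates give $\|G_i^\circ-G_i\|\le Cn^{-6}$. The $F_i$ are uniformly Lipschitz and $F_i\circ G_i=\mu\circ\bar h^{-1}$. Hence, for some $\beta\in U$ not depending on $i$,
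$$
S(F_i,G_i^\circ)=\beta+O(n^{-6}).\tag{A3}
$$

*Existence and uniqueness.* Give $U^n$ the norm $|x|^2=\sum_i\|x_i\|^2$, and let $\Pi$ project onto the subspace $\sum_ix_i=0$. On that subspace define $\Phi(x)=\Pi\{S(\hat Y_i,G_i^\circ+x_i)\}_{i\le n}$. By (A2), (A3) and Lemma A2, we have $|\Phi(0)|\le Cn^{1/2}\nu$ and
$$\langle\Phi(x),x\rangle\ge c_0|x|^2-|\Phi(0)|\,|x|\qquad(|x|\le\eta_1/2).$$
The right side is positive on the boundary of this ball. Brouwer's theorem therefore gives a zero $x$, and $|x|\le Cn^{1/2}\nu$. The functions $\hat G_i=G_i^\circ+x_i$ solve (4). Any other solution $G^*$ satisfies
$$\sum_i\langle S(\hat Y_i,\hat G_i)-S(\hat Y_i,G_i^*),\hat G_i-G_i^*\rangle=0,$$
and so equals $\hat G$ by Lemma A2(c).

*Linearization.* Let $\beta+\gamma$ be the common value in (4), and put
$$M_i=\partial_GS(F_i,G_i^\circ),\qquad N_i=-M_i^{-1}S(E_i^0,G_i^\circ).$$
The $M_i$ are uniformly bounded and have uniformly positive quadratic forms. The same is therefore true of their inverses. Taylor expansion and Lemma A2(b) give
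$$x_i=M_i^{-1}\gamma+N_i+\zeta_i,\qquad\|\zeta_i\|\le C\big(\|x_i\|^2+\|E_i\|_-\|x_i\|+m^{-1}+n^{-6}\big).$$
Consequently $|\zeta|\le C(n\nu^2+\nu)=Cn\nu r$.

Fix a deterministic $\psi\in\Psi$ within $2\eta_0$ of $\mu'$, and condition on warping functions satisfying the first bound in (A2). The $N_i$ are then independent and centred, with $E\|N_i\|^2\le C\nu^2$. For $Nb=n^{-1}\sum_ib_iN_i$, the Hilbert–Schmidt bound gives
$$E\|NP\|^2\le n^{-2}\sum_iP_{ii}E\|N_i\|^2\le Cq\nu^2/n^2.$$
Apply Markov's inequality and a union bound over the finite set $\Psi$. Outside a further event of probability $\alpha/4$, the first two bounds in (A1) hold for the selected $\psi$, and $\|\sum_iN_i\|\le Cn^{1/2}\nu$.

Since $\sum_ix_i=0$, it follows that
$$\|\gamma\|\le Cn^{-1}\big(n^{1/2}\nu+n^{1/2}|\zeta|\big)\le Cn^{1/2}\nu r.$$
Thus $R_i=\hat G_i-G_i-N_i$ satisfies $(\sum_i\|R_i\|^2)^{1/2}\le Cn\nu r$. This proves the last bound in (A1), with $Rb=n^{-1}\sum_ib_iR_i$. Finally, Lemma A2(c) gives
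$$c_0\|x_k\|\le\|S(\hat Y_k,\hat G_k)-S(\hat Y_k,G_k^\circ)\|\le\|\gamma\|+C\nu\le C\nu.\qquad∎$$

The next result is an elementary regularized self-normalized bound; see de la Peña et al. (2009) for the general technique.

**Lemma A4.** *With probability at least $1-\alpha/2$, there is a $b\in\mathbb R^n$ with $|b|\le C$ and*
$$\Big\|\bar h-\mathrm{id}-n^{-1}\sum_ib_i(h_i-\bar h)\Big\|\le C/n.$$

*Proof.* Regard $v_i=h_i-\mathrm{id}$ as bounded, centred vectors in $\mathbb R^q$. Put
$$\Omega=nE(v_1v_1^{\top})+\Lambda I,\qquad\hat\Omega=\sum_iv_iv_i^{\top}+\Lambda I.$$
Then $E|\Omega^{-1/2}\sum_iv_i|^2\le q$, and
$$E\|\Omega^{-1/2}(\hat\Omega-\Omega)\Omega^{-1/2}\|^2\le nE|\Omega^{-1/2}v_1|^4\le Cq/\Lambda.$$
Take $\Lambda$ to be a large constant. With the stated probability we then have $\hat\Omega\ge\Omega/2$, $|\hat\Omega^{-1/2}\sum_iv_i|\le C$ and $\|\bar h-\mathrm{id}\|\le Cn^{-1/2}$.

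Let $u=\hat\Omega^{-1}\sum_iv_i$ and $b_i=v_i^{\top}u$. Then
$$|b|^2+\Lambda|u|^2=u^{\top}\hat\Omega u\le C,\qquad\sum_iv_i=\sum_ib_iv_i+\Lambda u.$$
Divide the last identity by $n$. Replacing $v_i$ by $h_i-\bar h$ on its right side costs at most $n^{-1/2}|b|\,\|\bar h-\mathrm{id}\|\le C/n$. ∎

**Lemma A5.** *Let $\kappa=2$ if $d\le2$, and $\kappa=6$ if $d=3$. There is an $\eta>0$ with the following property. Let $a,\tilde a\in\mathrm{id}+V$ be within $\eta$ of the identity, let $w,\tilde w\in V$, and put $\tau=\|a^{-1}-\tilde a^{-1}\|$. If $\|a^{-1}-\tilde a^{-1}-w\circ a^{-1}\|\le\eta\tau$, then*
$$\|w\circ a^{-1}-\tilde w\circ\tilde a^{-1}\|\ge\eta\tau^\kappa.$$

*Proof.* Take a sequence of counterexamples with $\eta\to0$, so that $0<\tau\to0$. Divide $w$ and $\tilde w$ by $\tau$, keeping their names, and set $f=w\circ a^{-1}$ and $\tilde f=\tilde w\circ\tilde a^{-1}$. By the smoothness noted in §2.3, along a subsequence,
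$$w\to w_*\in V,\qquad\|w_*\|=1,\qquad\tilde a-a=\tau w_*+o(\tau),\qquad\|f-\tilde f\|=o(\tau^{\kappa-1}).$$

*Case $d\le2$.* Uniformly on $J$,
$$(\tilde w-w)\circ\tilde a^{-1}=\tilde f-f+w\circ a^{-1}-w\circ\tilde a^{-1}=\tau w_*w_*'+o(\tau).$$
Hence $(\tilde w-w)/\tau$ converges to some $v\in V$ that equals $w_*w_*'$ on $J$, and therefore on every open knot interval. A quadratic piece of $w_*$ would give a cubic piece of $v$, so $w_*$ is piecewise linear. Then
$$0=v(1)-v(0)=\int_0^1w_*'^2,$$
which contradicts $\|w_*\|=1$.

*Case $d=3$.* A piecewise linear $C^2$ function that vanishes at 0 and 1 is zero. There is therefore a $z_0\in J$ with $w_*''(z_0)\ne0$. Put $f_j=f^{(j)}(z_0)/j!$ and $\theta=f_3/(2f_2)$. Apply to the graph of $f$ the affine map
$$y^*=\{y-f_0-f_1(z-z_0)\}/f_2,\qquad z^*=z-z_0+\theta y^*.$$
The image is locally $y^*=z^{*2}+\sum_{j\ge4}\Gamma_jz^{*j}$, where $\Gamma_j$ is a polynomial in $f_3/f_2,\dots,f_j/f_2$. Do the same for $\tilde f$. Since $f_2$ stays away from zero and $\mathcal H$ embeds in $C^7(J)$,
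$$
\theta-\tilde\theta=o(\tau^5),\qquad\Gamma_j-\tilde\Gamma_j=o(\tau^5)\quad(j=4,5,7).\tag{A4}
$$

Near $t_0=a^{-1}(z_0)$, the graph of $f$ has the cubic parametrization $t\mapsto\{a(t),w(t)\}$. In the parameter $x=a'(t_0)(t-t_0)$, its image has the form (7) with
$$e=\theta+a''(t_0)/\{2a'(t_0)^2\}.$$
The coefficient $2e$ in (7) is forced by the absence of a cubic term in the graph. The same holds for $\tilde f$, with parameter $\tilde e$. The quantities $e,\tilde e$ and $\Gamma_4$ are bounded, and
$$\Delta=e-\tilde e=-\tau w_*''(z_0)/2+o(\tau),$$
so $|\Delta|$ has exact order $\tau$.

Put $H_2=(e^3-\tilde e^3)/\Delta$ and $H_4=(e^5-\tilde e^5)/\Delta$. From (8) and (A4),
$$H_2-3\Gamma_4=o(\tau^4),\qquad24H_4-36\Gamma_4H_2-12\Gamma_4^2=o(\tau^4).$$
Eliminating $\Gamma_4$ gives $24H_4-\tfrac{40}{3}H_2^2=o(\tau^4)$. With $\sigma=e+\tilde e$, however, we have $H_2=(3\sigma^2+\Delta^2)/4$ and $H_4=(5\sigma^4+10\sigma^2\Delta^2+\Delta^4)/16$. Therefore
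$$24H_4-\tfrac{40}{3}H_2^2=10\sigma^2\Delta^2+\tfrac23\Delta^4\ge\tfrac23\Delta^4,$$
a contradiction. ∎

The last lemma adapts the two-point testing method (Tsybakov, 2009, Ch. 2).

**Lemma A6.** *There is a constant $c_2>0$ with the following property. Suppose that two specifications satisfy Assumptions 1–3, except that $E(h_i)=\mathrm{id}$ is weakened to $\|E(h_i)-\mathrm{id}\|\le c_2/n$. Suppose that their warping laws have supports more than $2x$ apart in supremum norm, and that their data laws are within $1/8$ in total variation. Then $\mathcal R_\alpha\ge x$.*

*Proof.* In each specification, independently replace each warping function with probability $\pi=1/(16n)$ by
$$\mathrm{id}-(1-\pi)\{E(h_i)-\mathrm{id}\}/\pi.$$
For small $c_2$ this function lies in $\mathcal W$, and the new law has expectation $\mathrm{id}$. Some replacement occurs with probability at most $1/16$, so the new data laws are within $1/4$ of each other.

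Given an estimator, test between the specifications by choosing the original support nearer to $\hat h_k$. The two error probabilities of this test sum to at least $3/4$. The two probabilities that $\|\hat h_k-h_k\|_\infty>x$ therefore sum to at least $3/4-1/8>2\alpha$. ∎

**Proof of Theorem 1.** *Upper bound.* Suppose first that $n\ge n_0$ and $n\rho^2\le c_1$. Work on the events of Lemmas A3 and A4. We begin by showing that $a=\bar h$ satisfies (5).

Write $T=\hat D\hat P$, where $\hat P$ projects onto the retained right singular vectors. Each $b$ in the range of $\hat P$ equals $\hat D^*u$ for some $u$ with $\|u\|\le|b|/r$. Since $(I-P)D^*=0$, this gives $\|(I-P)\hat P\|\le\|N+R\|/r$. By (A1) and $r\le Cn^{-1/2}$,
$$\|Q_{\bar h}T\|\le\|NP\|+\frac{\|N\|\,\|N+R\|}{r}+\|R\|\le C\Big(\frac\nu n+\frac{\nu^2}{nr}+\nu r\Big)\le C\nu r.$$
Also $\|T-D\|\le r+\|N+R\|\le Cr$. Composing the conclusion of Lemma A4 with $\bar h^{-1}$ gives $\|\mathrm{id}-\bar h^{-1}-Db\|\le C/n$. Thus $\bar h$ satisfies (5) for large $K$. Fix this $K$, and increase $n_0$ so that (2), and Lemma A5 when $d\le3$, apply within $Kn^{-1/2}$ of the identity.

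Put $\tau=\|\bar h^{-1}-\hat a^{-1}\|$. By (2) and (5), $\tau\le Cn^{-1/2}$ for every $d$. Let $b$ and $\hat b$ be the vectors in (5) for $\bar h$ and $\hat a$, and set $f=T(\hat b-b)$. Then
$$\|\bar h^{-1}-\hat a^{-1}-f\|\le Cr,\qquad\|Q_{\bar h}f\|+\|Q_{\hat a}f\|\le C\nu r.$$
Hence $f$ is within $C\nu r$ of both $w\circ\bar h^{-1}$ and $\tilde w\circ\hat a^{-1}$, for some $w,\tilde w\in V$. For $d\le3$, either $\tau\le Cr$, or Lemma A5 applies and gives $\tau^\kappa\le C\nu r$.

For $d\le2$ it follows that $\tau\le Cr$. For $d=3$ and $\nu\le n^{-1}$, it follows that $\tau\le C\{r+(\nu/n)^{1/6}\}$. This bound also holds when $\nu>n^{-1}$, because then $(\nu/n)^{1/6}\ge n^{-1/2}$. Moreover, $(\nu/n)^{1/6}\le(\rho/n)^{1/6}+n^{-1}$. Finally, Step 4 and (2) give
$$
\|\hat h_k-h_k\|_\infty\le C\|h_k\circ\hat a^{-1}-\hat G_k\|\le C(\tau+\nu),\tag{A5}
$$
which proves the three upper bounds in this case.

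If $n\rho^2>c_1$, retain only $n'=\lfloor c_1/\rho^2\rfloor$ curves, including the $k$th. Provided that $n'\ge n_0$, (A5) gives an error of order $\rho+n'^{-1/2}=O(\rho)$. In the remaining cases the claimed rate is bounded away from zero, and $\hat h_k=\mathrm{id}$ suffices.

*Lower bounds for every degree.* From now on the errors are standard normal. Let $t_1=1/(p+1)$ and $\mu_1(t)=(t-t_1)^3$. For $d\ge2$, keep $w_1(t)=t^2-t$. For $d=1$, let $w_1\in V$ be the tent function of height one whose only kink is at $t_1$. Put $Y_\tau=\mu_1\circ(\mathrm{id}+\tau w_1)^{-1}$ and $t_\tau=t_1+\tau w_1(t_1)$. For small $|\tau|$,
$$Y_\tau\in C^2,\qquad\|Y_\tau-\mu_1\|_{C^2}\le C|\tau|,\qquad Y_\tau'(t)\ge(t-t_\tau)^2.$$
When $d=1$, these properties hold because $Y_\tau$ equals $(t-t_\tau)^3$ times a constant $1+O(\tau)$ on either side of $t_\tau$. Since $\int_I(t-t_\tau)^4\,dt\ge|I|^5/80$, both $Y_\tau$ and $(Y_\tau+Y_{-\tau})/2$ belong to $\mathcal M$. We make three comparisons, each with a small constant $c$.

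(i) Take $\tau=c/n$ and $Z=0$. The specifications $(\mu,h)=(\mu_1,\mathrm{id}+\tau w_1)$ and $(\mu,h)=(Y_\tau,\mathrm{id})$ have the same data law. Lemma A6 gives a lower bound of order $n^{-1}$.

(ii) If $\delta>0$, take $\tau=c\delta$ and a fair random sign $\xi$. The specifications $(X,h)=(\mu_1,\mathrm{id}+\xi\tau w_1)$ and $(X,h)=(Y_{\xi\tau},\mathrm{id})$ satisfy the assumptions and have the same data law. Lemma A6 gives a lower bound of order $\delta$. Absorbing warping into amplitude in this way follows the counterexamples of Chakraborty & Panaretos (2021).

(iii) Use the first specification in (ii) with $\tau=cm^{-1/2}$. Given $\xi_k=\pm1$, the two data laws are within $C\tau m^{1/2}\le1/4$ in total variation. Any estimate of $\xi_k$ is then wrong with probability at least $3/8$. This gives the familiar lower bound of order $m^{-1/2}$.

*Lower bounds for $d\ge3$.* Choose a large constant $A$ and then a small constant $c$. In this part, $C$ depends on neither. Use the examples of §3 with
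$$\tau=c\min\{n^{-1/2},(\rho/n)^{1/6}\}\quad(d=3),\qquad\tau=cn^{-1/2}\quad(d\ge4),$$
and put $s=An^{1/2}\tau$. In both cases,
$$
s\le Ac,\qquad s\omega\le CAc^6\rho n^{-1/2}.\tag{A6}
$$
Under specification $\pm$, let $\xi\in\{-1,1\}$ have mean $\mp\tau/s$, and set
$$h=a_\pm+\xi sw_\pm=g_{\pm,\xi}\circ a_\pm,\qquad g_{\pm,\xi}=\mathrm{id}+\xi s\,w_\pm\circ a_\pm^{-1}.$$
By (6), $h\in\mathcal W$ and $\|E(h)-\mathrm{id}\|\le C\tau^2\le c_2/n$.

Warping functions from the two specifications differ in supremum norm by at least $\tau/2-C\tau(\tau+s)$ if their signs $\xi$ agree, and by at least $s/2-C\tau$ otherwise. Both quantities exceed $\tau/4$. The two laws of $(\xi_1,\dots,\xi_n)$ are within $Cn^{1/2}\tau/s=C/A$ in total variation. It remains to choose amplitude processes that make the data laws close, conditionally on these signs.

If $m^{-1/2}\ge\rho/2$, take $\mu=a_\pm$ and $Z=0$. The noiseless curve is $g_{\pm,\xi}^{-1}$. Given the signs, the two Gaussian mean vectors are within $C(nm)^{1/2}s\omega\le CAc^6$ of each other, by (A6). The total variation distance between the data laws is thus at most $C/A+CAc^6\le1/8$.

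Otherwise $\delta>\rho/2$, and we conceal the discrepancy in an amplitude process that is independent of $\xi$. We use the standard device of spreading a law along a long orbit to make it almost invariant. Put
$$\phi_\xi=g_{+,\xi}^{-1}\circ g_{-,\xi},\qquad\phi=\phi_1\circ\phi_{-1}^{-1}.$$
These diffeomorphisms of $[0,1]$ are within $Cs\omega$ of the identity in $C^2$, because the $g_{\pm,\xi}$ and their inverses are bounded in $C^3$. Let $B=\lceil An^{1/2}\rceil$. Independently of $\xi$, draw $j\in\{0,\dots,B\}$ with probabilities $\pi_j\propto\min(j,B-j)^2$. Writing $\phi^j$ for the $j$th iterate, take
$$X=\phi^j\circ a_+\ \text{ under }+,\qquad X=\phi^j\circ\phi_{-1}\circ a_-\ \text{ under }-.$$

The identities
$$(\phi^j)'=\prod_{l<j}\phi'\circ\phi^l,\qquad(\phi^j)''=(\phi^j)'\sum_{l<j}\{(\phi''/\phi')\circ\phi^l\}(\phi^l)',$$
together with (A6), give $\|X-a_\pm\|_{C^2}\le CBs\omega\le CA^2c^6\delta$. For small $c$, Assumptions 2 and 3 therefore hold with $\mu=E(X)$ and $Z=(X-\mu)/\delta$.

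Under $+$, the noiseless curve $X\circ h^{-1}$ is $\phi^j\circ g_{+,\xi}^{-1}$. Under $-$, it is the same function if $\xi=-1$, and it is $\phi^{j-1}\circ g_{+,1}^{-1}$ if $\xi=1$. Given the signs, the specifications thus differ only by a unit shift of some of the indices $j$. The normalizing constant of $(\pi_j)$ has order $B^3$, so
$$\sum_j\big(\pi_j^{1/2}-\pi_{j+1}^{1/2}\big)^2\le CB^{-2}.$$
Squared Hellinger distance is subadditive over independent coordinates. The data laws are therefore within $C/A+Cn^{1/2}/B\le1/8$ in total variation.

In either case Lemma A6 gives $\mathcal R_\alpha\ge\tau/8$. Together with (i)–(iii), this completes the proof. ∎

**Proof of Corollary 1.** For $d\ne3$ the claim is immediate from Theorem 1. For $d=3$, the condition $n^{-1}=O(\rho^2)$ is clearly sufficient. Conversely, $\min\{n^{-1/2},(\rho/n)^{1/6}\}\le C\rho$ implies that $n^{-1}\le C^2\rho^2$ or $n^{-1}\le C^6\rho^5$. Either inequality gives $n^{-1}=O(\rho^2)$. ∎
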